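# VISER Beyond Markov Perfection: Efficient Policies with Optimal Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a VISER solution, a victim who knows only its own payoffs plays a security policy, and a fully informed exploiter maximizes its worst-case payoff over all such policies. The known algorithm for Markov games assumes that the victim is secure in every stage game. Without this assumption, its output can lose almost the whole payoff range. We remove the assumption. For horizon $H$, polynomially many linear programs (LPs) give an $\epsilon$-optimal response to all history-dependent security policies, using $O(H^2/\epsilon)$ memory states. This memory bound is tight. If the victim tolerates a loss $\delta>0$, the bit complexity is polynomial in the game size, $1/\epsilon$ and $\log(1/\delta)$. Replacing $1/\epsilon$ by $\log(1/\epsilon)$ is #P-hard, and the case $\delta=0$ is PosSLP-hard in the bit model.

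## 1 Introduction

A defender often knows what an attack would cost it but not what the attacker wants, while the attacker knows both. McMahan, Wu, Chen, Zhu and Xie [1] call these players the *victim* and the *exploiter*, and propose the VISER solution to predict their play. For Markov games, their main theorem [1, Theorem 3] computes a Markov-perfect variant, MPVISER, in which the victim must be maximin in every stage game. A victim who cares only about its overall guarantee need not behave this way. Once the exploiter has conceded something, the victim can gamble with the surplus and remain secure. Can the exploiter respond efficiently to *all* security policies, including those that take exponential space to describe?

**Prior work.** The closest follow-up [2] extends the algorithm of [1] to victims with finitely generated beliefs, using the same stagewise recursion. Ganzfried and Sandholm [3] showed that a secure player in a repeated zero-sum game may risk the gifts it has received. We study how to respond to such a player.

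Recursion on promised values goes back at least to Abreu, Pearce and Stacchetti [4]. It gives approximate Pareto frontiers and randomized finite-state policies for turn-based games [5] and for repeated games with vector losses [6]. Policies indexed by linear lower bounds are standard in one-sided partially observable games [7]. We use both ideas. Approximating a frontier in every coordinate would not be efficient here: the victim's constraint is tight, and an exponentially small violation can change the exploiter's payoff by a constant. We therefore put the error in the objective, as in knapsack schemes [8] and constrained reinforcement learning [9]. Our choice of tangents is related to the sandwich algorithm [10]. Our two hardness proofs build on [11] and [12].

**Our contributions.** First, (i) we show that an MPVISER policy need not be a VISER policy, contrary to [1, Proposition 4]. Second, (ii) we approximate the exploiter's problem for arbitrary stagewise tolerances of the victim (Theorem 1). This covers unrestricted VISER and approximately rational victims, and it recovers [1, Theorem 3] exactly as a special case. Third, (iii) we prove that the optimal number of memory states is

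$$\Theta\Big(\min\Big\{H^2/\epsilon,\ H\sqrt{\log(1/\delta)/\epsilon}\Big\}\Big)$$

for every overall tolerance $0\le\delta\le\epsilon/H$, when $H\ge10$ and $\epsilon\le1/112$ (Theorems 1 and 2). Fourth, (iv) we give complexity barriers to removing either the approximation or the dependence on precision (Theorem 3).

## 2 Preliminaries

**Markov Games.** A game has states $S$, horizon $H$, initial state $s_1$, victim actions $a\in[n]$, exploiter actions $b\in[m]$, and transitions $P_h(s'\mid s,a,b)$. A random initial state can be modeled by one extra step. The victim's rewards $r_h(s,a,b)$ and the exploiter's rewards $c_h(s,a,b)$ lie in $[-1,1]$. Both players observe states and past actions. Their policies $\pi$ and $\nu$ may be randomized and history-dependent. We write $V_v^{\pi,\nu}$ and $V_e^{\pi,\nu}$ for their expected total rewards, adding an argument $(h,s)$ for a subgame.

**Security Values.** Let $v_{hs}=\max_\pi\min_\nu V_v^{\pi,\nu}(h,s)$ and $v_{H+1,s}=0$. By backward induction [13], each matrix

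$$g_{hs}(a,b)=r_h(s,a,b)+\sum_{s'}P_h(s'\mid s,a,b)\,v_{h+1,s'}-v_{hs}$$

has maximin value zero. Playing a maximin strategy of every $g_{hs}$ gives a Markov policy $\pi^\circ$ that guarantees $v_{hs}$ in every subgame.

**Memory.** An exploiter policy has *$M$ memory states* if it keeps a private variable $j$ with $M$ possible values. It draws its action from a distribution depending on $(h,s,j)$, and its next memory state from a distribution depending on $(h,s,j,a,b,s')$. Markov policies have $M=1$.

**Cost of Computation.** The analysis in [1] counts LPs and their dimensions. It does not bound the lengths of the numbers passed between LPs. We give both LP counts and bit complexities. For rational data, $N\ge H$ denotes the binary input length, including the tolerances introduced below. We let $B$ be the largest bit length of a value $v_{hs}$.

## 3 VISER with Tolerances

**Slack.** The *slack* of a victim policy in the subgame $(h,s)$ is the amount it puts at risk:

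$$\mathrm{sl}(\pi)=v_{hs}-\min_\nu V_v^{\pi,\nu}(h,s)\in[0,2H].$$

When $(h,s)$ is fixed, we abbreviate the stage data to $g_{ab}$, $c_{ab}$ and $P_{abs'}$.

**Observation 1.** *If $\pi$ first plays $x\in\Delta(n)$ and continues with $\pi^{abs'}$ after $(a,b,s')$, then*

$$\mathrm{sl}(\pi)=\max_b\sum_a x_a\Big(-g_{ab}+\sum_{s'}P_{abs'}\,\mathrm{sl}(\pi^{abs'})\Big).\tag{1}$$

**Definition 1.** Fix tolerances $\tau_{hs}\in[0,2H]$. Let $\Pi(\tau)$ be the set of victim policies whose continuation has slack at most $\tau_{hs}$ after every history ending in $(h,s)$. Let $\Pi_{hs}(\tau)$ be the corresponding set for the subgame $(h,s)$. The exploiter's value is

$$p_e(\tau)=\max_\nu\min_{\pi\in\Pi(\tau)}V_e^{\pi,\nu}.$$

A policy is *$\epsilon$-optimal* if it earns at least $p_e(\tau)-\epsilon$ against every $\pi\in\Pi(\tau)$.

The set $\Pi(\tau)$ always contains $\pi^\circ$. The victim has *overall tolerance $\delta$* if $\tau_{1s_1}=\delta$ and all other tolerances take the vacuous value $2H$. The models of [1] are special cases:

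- Overall tolerance $0$ is VISER.
- Positive overall tolerance is approximate rationality, treated in [1] for bimatrix games.
- The profile $\tau\equiv0$ is the stagewise rationality behind MPVISER.

**Comparison to MPVISER.** The last case can be very far from the first.

**Proposition 1.** *For every $H\ge2$ and $\xi\in(0,1)$, there is a game in which every MPVISER exploiter policy falls at least $(2-\xi)(H-1)$ short of the VISER guarantee. This remains true if VISER is defined over Markov policies only, as in the appendix of [1].*

## 4 Linear Programs for a Single Stage

Fix $(h,s)$. Suppose that each $(h+1,s')$ has a list of lines $t\mapsto\beta_{s'k}-\lambda_{s'k}t$ with $\lambda_{s'k}\ge0$. Line $k$ will be the payoff guaranteed from memory state $k$ against a victim with slack $t$. At step $H+1$, we use only the zero line and set $\tau_{H+1,s'}=0$.

**Victim's Perspective.** The victim chooses a mixed action and a slack for each continuation. Let $q_{abs'}$ stand for $x_a$ times that slack, and define

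$$X=\{(x,q):x\in\Delta(n),\ 0\le q_{abs'}\le\tau_{h+1,s'}\,x_a\},$$

$$D_b(x,q)=\sum_a\Big(-x_ag_{ab}+\sum_{s'}P_{abs'}q_{abs'}\Big),$$

$$U_b(x,q)=\sum_a\Big(x_ac_{ab}+\sum_{s'}P_{abs'}\max_k\,(\beta_{s'k}x_a-\lambda_{s'k}q_{abs'})\Big).$$

With a slack budget $\sigma\ge0$, the victim's most harmful choice has value

$$F(\sigma)=\min\Big\{\max_bU_b(x,q):(x,q)\in X,\ D_b(x,q)\le\sigma\ \ \forall b\Big\}.\tag{2}$$

Introducing a variable for each maximum turns (2) into an LP. It is feasible, since we can take a maximin $x$ and $q=0$. Thus $F$ is finite, convex, nonincreasing and piecewise linear on $[0,\infty)$.

**Exploiter's Perspective.** The dual LP supplies an action, a memory update and a new line.

**Proposition 2.** *An optimal dual solution of (2) yields $y\in\Delta(m)$, distributions $\phi(\cdot\mid a,b,s')$ and $\lambda\ge0$ such that, for all $(x,q)\in X$,*

$$\sum_{a,b}y_b\Big(x_ac_{ab}+\sum_{s',k}P_{abs'}\,\phi(k\mid a,b,s')(\beta_{s'k}x_a-\lambda_{s'k}q_{abs'})\Big)\ \ge\ F(\sigma)-\lambda\Big(\max_bD_b(x,q)-\sigma\Big).\tag{3}$$

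*Moreover, $F(t)\ge F(\sigma)-\lambda(t-\sigma)$ for all $t\ge0$.*

## 5 Algorithms for the Full Markov Game

**Exploiter's Algorithm.** We sweep from the largest permitted slack toward zero. A new tangent is added whenever the current one is off by $\eta\in(0,1]$. The sweep stops at a cutoff $\gamma$, where $0\le\gamma\le\tau_{hs}$ for all $h\le H$ and $s$.

> **Algorithm 1.** For $h=H,\dots,1$ and each $s\in S$, set $\sigma_0=\tau_{hs}$. Then, for $j=0,1,\dots$:
>
> 1. Solve (2) at $\sigma_j$. Obtain $(y_j,\phi_j,\lambda_j)$ from a basic optimal dual solution. If $j=0$, reset $\lambda_0$ to $0$.
> 2. Set $\beta_j=F(\sigma_j)+\lambda_j\sigma_j$ and $\ell_j(t)=\beta_j-\lambda_jt$.
> 3. Compute $\sigma_{j+1}=\min\{t\ge\gamma:F(t)\le\ell_j(t)+\eta\}$.
> 4. If $\sigma_{j+1}=\gamma$, store $\ell_0,\dots,\ell_j$ as the lines of $(h,s)$ and end the sweep.
>
> *Optional rounding.* When storing a line, round $\beta_j$ down and $\lambda_j$ up to multiples of $\eta/(2H+1)$.

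Step 3 is a single LP, in which $t$ is a variable alongside $(x,q)$.

Let $L_{hs}$ be the maximum of the stored lines, and put $\hat p=L_{1s_1}(\tau_{1s_1})$. The output policy starts in a memory state whose line attains $\hat p$. In memory state $j$, it plays $y_j$ and updates its memory by $\phi_j$.

**Proposition 3.** *Each sweep stores $J+1$ lines, where $J\le3H/\eta$. If $\gamma>0$, then also $J\le\sqrt{5H\ln(1+3H/\gamma)/\eta}$.*

**Proposition 4.** *The output policy earns at least $\hat p$ against every $\pi\in\Pi(\tau)$. Conversely, some $\pi\in\Pi(\tau+H\gamma)$ holds every exploiter policy to at most $\hat p+2H\eta$.*

**Precision.** The slopes can be exponentially large. Their bit lengths nevertheless stay small, because the feasible region in (2) does not depend on the stored lines.

**Proposition 5.** *With rounding, Algorithm 1 runs in time polynomial in $N$, $B$, $1/\eta$ and the bit lengths of $\eta$ and $\gamma$.*

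When all tolerances are positive, we can also eliminate $B$ by perturbing the victim's rewards. This gives the main result.

**Theorem 1.** *Fix a general-sum Markov game, tolerances $\tau$, and $\epsilon\in(0,1]$. Let $\delta=\min\{1,\min_{h\le H,s}\tau_{hs}\}$. The victim can compute a policy in $\Pi(\tau)$ without knowing $c$. Independently, the exploiter can compute an $\epsilon$-optimal policy and an estimate of $p_e(\tau)$ within $\epsilon$. The costs are as follows.*

*(a) It suffices to solve $O(|S|H^3/\epsilon)$ LPs of dimension polynomial in $|S|,n,m,H,1/\epsilon$. The exploiter uses $O(H^2/\epsilon)$ memory states. If $\tau\equiv0$, then $O(|S|H)$ LPs give an exactly optimal Markov policy, which is an MPVISER policy.*

*(b) For rational data, the same memory bound is achieved with $\mathrm{poly}(N,B,1/\epsilon)$ bit operations.*

*(c) If $\delta>0$, then*

$$O\Big(\min\Big\{H^2/\epsilon,\ H\sqrt{\log(2H/(\epsilon\delta))/\epsilon}\Big\}\Big)$$

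*memory states suffice. For rational data, $\mathrm{poly}(N,1/\epsilon)$ bit operations then suffice, regardless of $B$.*

The algorithm of [1] computes every $v_{hs}$. Hence (b) is a fully polynomial scheme on every family of games where that algorithm takes polynomial bit time. In (c), the tolerances are written in binary and may be exponentially small.

**Restricted Beliefs.** The theorem also covers the victims of [2].

**Corollary 1.** *Suppose the victim believes that, at each $(h,s)$, the exploiter mixes among a given finite list of action distributions. Define security values and slack by minimizing over those policies only. Then Theorem 1 still holds, with the stagewise solution of [2] in place of MPVISER.*

## 6 Lower Bounds

**Memory.** We construct a game in which the exploiter must repeatedly name the victim's remaining slack. As with a proper scoring rule, each wrong answer gives the victim a favorable trade. The losses accumulate over $\Omega(H)$ rounds.

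**Theorem 2.** *Let $H\ge10$, $0<\epsilon\le1/112$ and $0\le\delta\le1/e$. There is a horizon-$H$ game with deterministic transitions in which, under overall tolerance $\delta$, every $\epsilon$-optimal policy needs*

$$\Omega\Big(\min\Big\{H^2/\epsilon,\ H\sqrt{\ln(1/\delta)/\epsilon}\Big\}\Big)$$

*memory states. Here $\ln(1/0)=\infty$, and the implied constant is absolute.*

This matches Theorem 1 up to a constant whenever $\delta\le\epsilon/H$. In particular, it does so for VISER itself.

**Time.** PosSLP is the problem of deciding whether an integer given by a circuit over $\{0,1,+,-,\times\}$ is positive. No polynomial-time algorithm for it is known.

**Theorem 3.** *(a) Under overall tolerance $0$, estimating $p_e$ within an error given in binary is #P-hard, even if every $v_{hs}$ is zero.*

*(b) For every fixed $\epsilon<1/2$, computing an $\epsilon$-optimal policy is PosSLP-hard. This holds both under overall tolerance $0$ and for $\tau\equiv0$.*

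Thus, in Theorem 1(b), $1/\epsilon$ cannot be replaced by $\log(1/\epsilon)$ unless $\mathrm{FP}=\#\mathrm P$, and $B$ cannot be dropped unless $\mathrm{PosSLP}\in\mathrm P$. The second barrier also applies to [1, Theorem 3] if that theorem is read in the bit model.

## 7 Conclusions

The exploiter does not need to assume stagewise rationality. One number, the victim's slack, summarizes what matters about the past, and $O(H^2/\epsilon)$ linear bounds in that number give a near-optimal policy. In the worst case, no smaller order of memory suffices.

**Future Work.** Our memory bounds can differ by a factor $O(\sqrt{\log(H/\epsilon)})$ when $\epsilon/H<\delta\le1/e$. We also leave open games with several independent victims, and games whose rewards must be learned.

## A Proofs

### A.1 Proofs for Section 3

**Proof of Observation 1.** After $(a,b,s')$, a minimizing exploiter holds the victim to $v_{h+1,s'}-\mathrm{sl}(\pi^{abs'})$. It can do so in all continuations simultaneously. The remaining minimization is linear in its first mixed action, so a pure $b$ attains it. Subtracting the result from $v_{hs}$ gives (1). ∎

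**Proof of Proposition 1.** All rewards not specified below are zero. At step 1 the exploiter chooses Out or In.

- Out pays the exploiter $1-\xi$ at each later step.
- In pays the victim $1$. At step 2 the victim chooses Safe or Gamble, while the exploiter chooses a sign $\pm1$. Safe pays the victim $0$, and Gamble pays it that sign. At each of steps $2,\dots,H$, the exploiter receives $1$ under Safe and $-1$ under Gamble.

Safe is the only maximin action at step 2, so MPVISER chooses In. But the victim's overall maximin value is $0$, and the Markov policy Gamble guarantees it. Against this policy, In earns $-(H-1)$. Out guarantees $(1-\xi)(H-1)$. ∎

### A.2 Proofs for Section 4

**Proof of Proposition 2.** Write (2) as the minimization of $z$ over $(x,q)\in X$ and free variables $f,z$, subject to

$$f_{abs'}\ge\beta_{s'k}x_a-\lambda_{s'k}q_{abs'},\qquad z\ge\sum_a\Big(x_ac_{ab}+\sum_{s'}P_{abs'}f_{abs'}\Big),\qquad D_b(x,q)\le\sigma.$$

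Let $\rho_{abs'k},y_b,w_b\ge0$ be optimal multipliers for these three families. By strong duality, the Lagrangian is at least $F(\sigma)$ for all $(x,q)\in X$ and all $f,z$. The coefficients of the free variables must therefore vanish:

$$\sum_by_b=1,\qquad\sum_k\rho_{abs'k}=y_bP_{abs'}.$$

Set $\phi(k\mid a,b,s')=\rho_{abs'k}/(y_bP_{abs'})$, choosing any distribution when the denominator is zero. The Lagrangian now equals the left side of (3) plus $\sum_bw_b(D_b-\sigma)$. Taking $\lambda=\sum_bw_b$ proves (3).

The left side of (3) is at most $\max_bU_b$. Evaluating (3) at a minimizer for $F(t)$ proves the last claim. ∎

### A.3 Proofs for Section 5

**Proof of Proposition 3.** We show by backward induction that each sweep terminates and that $L_{hs}$ lies in $[-2(H-h+1),\,H-h+1]$ on $[0,\tau_{hs}]$. The range claim is trivial at $H+1$. Assume it at $h+1$. Since

$$U_b=\sum_{a:x_a>0}x_a\Big(c_{ab}+\sum_{s'}P_{abs'}L_{h+1,s'}(q_{abs'}/x_a)\Big),\tag{4}$$

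the values of $F$ lie in $[-2(H-h)-1,\,H-h+1]$.

Suppose the sweep continues after line $j$, so that $\sigma_{j+1}>\gamma$. Continuity and minimality give $F(\sigma_{j+1})=\ell_j(\sigma_{j+1})+\eta$. Put $u_j=\sigma_j-\sigma_{j+1}>0$. Then

$$d_j:=F(\sigma_{j+1})-F(\sigma_j)=\lambda_ju_j+\eta\ge\eta.$$

As $\sum_jd_j\le3H$, the sweep ends with $J\le3H/\eta$.

Each $\ell_j$ lies below $F$ on $[0,\tau_{hs}]$. This follows from monotonicity for $j=0$ and from Proposition 2 otherwise. By convexity, $F\le\ell_j+\eta$ on $[\sigma_{j+1},\sigma_j]$. Rounding lowers a line by at most $\eta$ on $[0,2H]$. Hence

$$L_{hs}\le F\ \text{ on }[0,\tau_{hs}],\qquad F\le L_{hs}+2\eta\ \text{ on }[\gamma,\tau_{hs}].\tag{5}$$

The flat line gives $L_{hs}\ge F(\tau_{hs})-\eta$, which completes the induction. Also, $F(\sigma_j)\le\beta_j\le F(0)$ before rounding, so all stored intercepts lie in $[-2H,H]$.

For the second bound, assume $J\ge1$ and consider $j<J$. From $\ell_{j+1}(\sigma_j)\le F(\sigma_j)$ we get $d_j\le\lambda_{j+1}u_j$. Therefore

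$$\eta=(d_j+u_j)-(1+\lambda_j)u_j\le(d_j+u_j)\Big(1-\frac{1+\lambda_j}{1+\lambda_{j+1}}\Big)\le(d_j+u_j)\ln\frac{1+\lambda_{j+1}}{1+\lambda_j}.$$

Take square roots and sum over $j<J$. Since $\sum_j(d_j+u_j)\le5H$ and $\lambda_0=0$, Cauchy–Schwarz gives $J\sqrt\eta\le\sqrt{5H\ln(1+\lambda_J)}$. Finally, $\lambda_J\gamma\le\lambda_J\sigma_J\le F(0)-F(\sigma_J)\le3H$. ∎

**Proof of Proposition 4.** Both parts use backward induction and are trivial at $H+1$.

*The guarantee.* Let $\nu_j$ be the output policy started at $(h,s)$ in memory state $j$. We claim that its stored line satisfies

$$V_e^{\pi,\nu_j}(h,s)\ge\beta_j-\lambda_j\,\mathrm{sl}(\pi)\qquad\text{for all }\pi\in\Pi_{hs}(\tau).$$

Let $x$ be the first mixed action of $\pi$, and put $q_{abs'}=x_a\,\mathrm{sl}(\pi^{abs'})$. Then $(x,q)\in X$, and $\max_bD_b=\mathrm{sl}(\pi)$ by (1). By induction, $V_e^{\pi,\nu_j}(h,s)$ is at least the left side of (3).

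For $j\ge1$, this proves the claim before rounding. For $j=0$, the right side of (3) is at least $F(\sigma_0)$ because $\mathrm{sl}(\pi)\le\sigma_0$, so resetting the slope is valid. Rounding only lowers the bound. At the root, $\mathrm{sl}(\pi)\le\tau_{1s_1}$ gives the guarantee $\hat p$.

*The converse.* We claim that for each $t\in[0,\tau_{hs}]$ there is a $\pi\in\Pi_{hs}(\tau+H\gamma)$ with

$$\mathrm{sl}(\pi)\le t+(H-h+1)\gamma,\qquad\max_\nu V_e^{\pi,\nu}(h,s)\le L_{hs}(t)+2(H-h+1)\eta.$$

Let $t'=\max\{t,\gamma\}$, and let $(x,q)$ attain $F(t')$. The policy first plays $x$. After $(a,b,s')$, it follows the policy that the induction gives for $q_{abs'}/x_a$, or for $0$ if $x_a=0$.

By (1), its slack is at most $t'+(H-h)\gamma$. This proves the slack bound and the membership. By (4), every exploiter policy earns at most $F(t')+2(H-h)\eta$. By (5) and monotonicity, $F(t')\le L_{hs}(t)+2\eta$, which proves the payoff bound. Now take $t=\tau_{1s_1}$ at the root. ∎

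**Proof of Proposition 5.** We use Hoffman's bound [14] with the standard estimate of its constant [15, Chapter 10]. For a feasible rational system of linear inequalities, there is a $C$, with $\log C$ polynomial in the size of the system, such that every point violating each inequality by at most $\sigma$ is within $\ell_1$-distance $C\sigma$ of a solution.

Apply this to the system $(x,q)\in X$, $D_b\le0$ for all $b$. It involves no stored lines, so one $C\le2^{\mathrm{poly}(N,B)}$ works for all $(h,s)$.

Let $\Lambda_h$ be the largest stored $\lambda$ at step $h$. The function $\max_bU_b$ is $(1+2H+\Lambda_{h+1})$-Lipschitz in the $\ell_1$ norm. Moving a minimizer for $F(\sigma_j)$ to a nearby solution of the system gives

$$\lambda_j\sigma_j\le F(0)-F(\sigma_j)\le C(1+2H+\Lambda_{h+1})\,\sigma_j.$$

We have $\sigma_j>0$ for $1\le j\le J$, and $\lambda_0=0$. Thus $\Lambda_h\le C(1+2H+\Lambda_{h+1})+1$, and so $\Lambda_h\le2^{\mathrm{poly}(N,B)}$. All stored coefficients lie on a fixed grid, so they have polynomial bit length.

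Bit lengths do not accumulate within a sweep either. The budget $\sigma_j$ appears only in the objective of the dual LP. For $j\ge1$, the line $\ell_j$ is that objective, viewed as a function of the budget, at a basic dual solution. Its size is therefore polynomial independently of $j$. The line $\ell_0$ is the constant $F(\tau_{hs})$. Hence every LP in step 3 has polynomial size, as does its optimum $\sigma_{j+1}$. Proposition 3 bounds the number of LPs and their dimensions. ∎

The next lemma removes the extra tolerance caused by a positive cutoff.

**Lemma 1.** *Let $0<\theta<1$ and $(1-\theta)\tau'\le\tau$. For each $\pi\in\Pi(\tau')$, there is a $\pi'\in\Pi(\tau)$ with $|V_e^{\pi',\nu}-V_e^{\pi,\nu}|\le2H^2\theta$ for all $\nu$.*

*Proof.* Let $\pi'$ follow $\pi$, except that before each step it switches permanently to $\pi^\circ$ with probability $\theta$. A switch occurs with probability at most $H\theta$, which gives the payoff bound. We express $\pi'$ as a behavior policy by conditioning on the victim's own past actions. If those actions have probability zero, we let it continue with $\pi^\circ$.

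Fix any other history, ending in $(h,s)$. The continuation of $\pi'$ is a mixture over $k\in\{h,\dots,H+1\}$ of policies that follow $\pi$ before step $k$ and $\pi^\circ$ from then on. Recursion (1) is monotone in the continuation slacks, so each of these policies has slack at most $\tau'_{hs}$. The one with $k=h$ has slack zero and weight at least $\theta$. Slack is a maximum of linear functions of the mixture weights. The mixture therefore has slack at most $(1-\theta)\tau'_{hs}$. ∎

**Proof of Theorem 1.** We may assume that $1/\epsilon$ is an integer.

*(a) and (b).* The victim plays $\pi^\circ$. The exploiter runs Algorithm 1 with $\gamma=0$ and $\eta=\epsilon/(2H)$, rounding only for (b). By Proposition 4, its policy guarantees $\hat p$, and $\hat p\le p_e(\tau)\le\hat p+\epsilon$. Propositions 3 and 5 give the costs.

If $\tau\equiv0$, each sweep stores one line. Without rounding, $L_{hs}(0)=F(0)$, so the induction in Proposition 4 incurs no error. In this case $q=0$, and (3) says that $y_0$ attains the stage value against every maximin $x$. This is the stage problem of [1].

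*(c).* Halve $r$, $\tau$ and $\delta$. This does not change $\Pi(\tau)$. Set

$$\eta=\frac{\epsilon}{4H},\qquad\gamma=\frac{\epsilon\delta}{12H^3}.$$

We build a perturbed game backward in time. At $(h,s)$, compute the maximin value using $r_h$ and the already perturbed values at step $h+1$. Subtract a common constant in $[0,\gamma)$ from all entries $r_h(s,\cdot,\cdot)$ so that this value becomes a multiple of $\gamma$.

The perturbed rewards remain in $[-1,1]$. For rational data, they and the perturbed security values have polynomial bit length. Every victim payoff decreases by an amount in $[0,H\gamma]$, so every slack changes by at most $H\gamma$.

The victim plays the policy $\pi^\circ$ of the perturbed game. Its true slacks are at most $H\gamma\le\delta$.

The exploiter runs Algorithm 1, with rounding, on the perturbed game with tolerances $\tau+H\gamma$. Every policy in the original $\Pi(\tau)$ meets these tolerances, so the output guarantees $\hat p$ against $\Pi(\tau)$. Proposition 4 also gives a policy in the original $\Pi(\tau+3H\gamma)$ that holds the exploiter to $\hat p+\epsilon/2$.

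Let $\theta=3H\gamma/\delta=\epsilon/(4H^2)$. Then $(1-\theta)(\tau+3H\gamma)\le(1-\theta^2)\tau\le\tau$, and Lemma 1 gives $p_e(\tau)\le\hat p+\epsilon$. Propositions 3 and 5 again give the costs. ∎

**Proof of Corollary 1.** Let $y^1,\dots,y^K$ be the distributions listed at $(h,s)$. Compute maximin values against these mixed columns. Backward induction again gives a Markov policy $\pi^\circ$ with zero slack everywhere. Recursion (1) holds with the forms $D_b$ replaced by the averages $\sum_by^i_bD_b$, for $i\in[K]$. Make the same replacement in (2) and (3), leaving $U_b$ unchanged. The new forms are linear, nondecreasing in $q$, and independent of the stored lines. The preceding proofs apply to them verbatim. ∎

### A.4 Proofs for Section 6

**Proof of Theorem 2.** Put $R=\lfloor(H-4)/6\rfloor$, $\Lambda=\ln(1/\delta)\ge1$, and

$$K=\Big\lfloor\min\Big\{\frac{R^2}{7\epsilon},\ R\sqrt{\frac{\Lambda}{7\epsilon}}\Big\}\Big\rfloor\ge4R.$$

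Define

$$Z=K-2R,\qquad d=\min\{1,\Lambda/K\},\qquad u=R/K,\qquad\kappa=u/d,\qquad\sigma_i=e^{d(i-K)}.$$

Then $Z\ge K/2$, $u\le1/4$, $\kappa\le R$ and $\delta\le\sigma_0<\dots<\sigma_K=1$.

*The game.* Whenever the exploiter *quits*, play ends and the exploiter receives $-2R$. Rewards not specified are zero. There are four kinds of blocks.

- **Gift.** The exploiter quits or continues. Continuing pays the victim $\sigma_0-\delta$.
- **Shift$(J)$.** The victim announces $j\in\{0,\dots,J\}$. It then chooses whether to bet, while the exploiter simultaneously quits or continues. A bet pays the victim $-e^{-dj}$ on quitting and $1-e^{-dj}$ on continuing. Continuing pays the exploiter $uj$.
- **Guess.** In a single state, the victim names $i$ and the exploiter simultaneously names $k$, both in $\{0,\dots,K\}$. Let $i'=i+\operatorname{sign}(k-i)$. The victim receives $\sigma_{i'}-\sigma_i$, and the exploiter receives $\kappa(\sigma_{i'}-\sigma_i)/\sigma_{i'}$.
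- **Cash-out.** The victim either passes, giving victim and exploiter rewards $(0,\kappa)$, or names $i\in\{0,\dots,K\}$, giving $(-\sigma_i,-ui)$.

The game consists of Gift, Shift$(Z)$, then $R$ rounds of Guess followed by Shift$(2)$, and finally Cash-out.

The victim's rewards lie in $[-1,1]$. In Guess and a continued Shift$(2)$, the exploiter's reward has absolute value at most $2u$. We pay its reward for the first shift in $R$ equal installments, after which all paths merge. We pay its quitting or cash-out reward in $2R$ installments. All rewards now lie in $[-1,1]$, and the game takes $6R+4\le H$ steps. Pad it to length $H$.

The victim's maximin value is $0$. Indeed, the exploiter can quit at once, while the victim can avoid bets, always name $0$, and pass.

*The exploiter can guarantee $0$.* Let $k\le K$ be the sum of the shifts completed so far. Let $\nu$ never quit and always name $k$. Let $\nu'$ do the same, except that it continues in a shift only with probability $e^{-dj}$.

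Fix a victim policy $\pi$ of slack at most $\delta$. Against $\nu'$, every bet has conditional mean zero. A history without quitting is $e^{-dk}=\sigma_0/\sigma_k$ times as likely under $(\pi,\nu')$ as under $(\pi,\nu)$. Let $t$ range over the Guess and Cash-out blocks, with victim rewards $r_t$ and current sums $k_t$. Then

$$-\delta\le V_v^{\pi,\nu'}=\sigma_0-\delta+\sigma_0\,\mathbb E^{\pi,\nu}\sum_t\frac{r_t}{\sigma_{k_t}}.\tag{6}$$

In a Guess block, $\nu$ earns $\kappa r_t/\sigma_{i'}\ge\kappa r_t/\sigma_{k_t}$. This holds because $r_t>0$ implies $k_t\ge i'$, and $r_t<0$ implies $k_t\le i'$.

The shifts and Cash-out together pay either $uk+\kappa\ge\kappa$, or

$$u(k-i)=\kappa d(k-i)\ge\kappa\big(1-e^{d(i-k)}\big).$$

In both cases they pay at least $\kappa(1+r_t/\sigma_{k_t})$, where $t$ is the Cash-out block. Summing and using (6), we get

$$V_e^{\pi,\nu}\ge\kappa\Big(1+\mathbb E^{\pi,\nu}\sum_t r_t/\sigma_{k_t}\Big)\ge0.$$

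*A family of permitted victims.* For $z\in[Z]$, the policy $\pi_z$ maintains an index $i$, initially $0$.

- In a shift with announcement $j$, it bets with probability $\sigma_{i+j}$ and then sets $i\leftarrow i+j$.
- In a Guess block, it names $i$ and then sets $i\leftarrow i'$.
- Its first announcement is $z$. Each later announcement is the $j\in\{0,1,2\}$ that brings the index to one more than the number it last named.
- At Cash-out, it names $i$.

Thus $\pi_z$ names $z+t-1$ in round $t$, whatever the exploiter has guessed. Its index stays in $\{0,\dots,K\}$.

We claim that, from the start of any block after Gift, its expected remaining reward is $-\sigma_i$ against every exploiter. We argue backward. The claim is immediate for Cash-out and Guess. In a shift, quitting gives $-\sigma_{i+j}e^{-dj}=-\sigma_i$, and continuing gives

$$\sigma_{i+j}(1-e^{-dj})-\sigma_{i+j}=-\sigma_i.$$

Adding the gift shows that $\pi_z$ has slack at most $\delta$.

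*Small memory loses.* Against $\pi_z$, let $\Phi$ be the exploiter's accumulated reward minus $ui$, measured between blocks. Initially $\Phi=0$. Continued shifts and correct guesses leave $\Phi$ unchanged. A wrong guess changes it by $\kappa(1-e^{-d}-d)$ or $\kappa(1-e^d+d)$. Since $d\le1$, both are at most $-\kappa d^2/3=-ud/3$.

If the exploiter never quits, its payoff is the value of $\Phi$ just before Cash-out. If it quits, its payoff is at most $uK-2R=-R$. In either case its payoff is at most $-(ud/3)(R-C)$, where $C$ is the number of correct guesses.

Suppose the exploiter has $M\le Z/2$ memory states. In round $t$, it uses one of $M$ action distributions $y_1,\dots,y_M$. Against $\pi_z$, it guesses correctly in that round with probability at most $\sum_ly_l(z+t-1)$. These bounds sum to at most $M$ over $z$. Hence some $z$ has $\mathbb E\,C\le RM/Z\le R/2$, and

$$V_e^{\pi_z,\nu}\le-\frac{Rud}{6}=-\min\Big\{\frac{R^2}{6K},\frac{R^2\Lambda}{6K^2}\Big\}\le-\frac76\epsilon.$$

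Since $p_e\ge0$, every $\epsilon$-optimal policy has more than $Z/2\ge K/4$ memory states. ∎

**Proof of Theorem 3(a).** We reduce from counting perfect matchings, which is #P-hard [16]. As in [12], we encode the count by subset products. Assign distinct small primes to the vertices of the graph. Let $T$ be their product, and let $a_e$ be the product of the two primes on edge $e$. An edge set has product $T$ exactly when it is a perfect matching.

For a positive integer $\lambda$, consider the following game. Dividing the exploiter's rewards by $\lambda+1$ puts them in $[-1,1]$.

1. The exploiter either quits and receives $-\lambda-1$, or continues and gives the victim $1$.
2. The victim may pay $1$ to make the exploiter lose $\lambda$.
3. Each edge in turn is selected by a fair coin. If $e$ is selected, the victim may bet while the exploiter simultaneously quits or continues. A bet pays the victim $-1/a_e$ on quitting and $1-1/a_e$ on continuing. Quitting ends play and costs the exploiter $1$.
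4. The victim may pay $1$ to make the exploiter lose $1$.

Every stage game has security value zero. Let $W$ be the product of $a_e$ over the selected edges, and put $\psi(\lambda)=\mathbb E\,(1-\lambda/W)^+$. We claim that $p_e=-\lambda-\psi(\lambda)$.

For the lower bound, let the exploiter never quit, and let $I_0,I_1$ indicate the victim's two payments. A secure victim must also earn at least $0$ against the policy that enters and continues at edge $e$ with probability $1/a_e$. The change of measure used in (6) gives $\mathbb EI_0+\mathbb E[I_1/W]\le1$. The exploiter therefore earns

$$-\lambda\,\mathbb EI_0-\mathbb EI_1\ \ge\ -\lambda-\mathbb E[(1-\lambda/W)I_1]\ \ge\ -\lambda-\psi(\lambda).$$

For the upper bound, let the victim choose $I_1=\mathbf 1[W>\lambda]$ and make the first payment with probability $1-\mathbb E[I_1/W]$. During phase 3, let $W'$ be the product over selected edges whose bet step has not yet been played, including future selections. Let $\sigma\in[0,1]$ be the expectation of $I_1/W'$ given the coins seen so far.

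At a selected edge, the victim bets with probability $a_e\sigma$, which is the value of $\sigma$ after that step. Backward induction, as for Shift, shows that its expected remaining reward is $-\sigma$ against every exploiter. So the policy is secure. Quitting never helps against it, and never quitting earns exactly $-\lambda-\psi(\lambda)$. This proves the claim.

Since $W$ is an integer,

$$\psi(T-1)-2\psi(T)+\psi(T+1)=\frac{\Pr[W=T]}{T}.$$

The probability $\Pr[W=T]$ is $2^{-|E|}$ times the number of perfect matchings. Three estimates of $p_e$, each to polynomially many bits, therefore determine that number. ∎

**Proof of Theorem 3(b).** Asadi and Chatterjee [11, Theorem 4.1 and Section 8.1] prove that it is PosSLP-hard to decide whether the value $w$ of an acyclic concurrent reachability game is at least $1/2$. View such a game as a finite-horizon game that pays the victim $1$ on reaching the target and pays the exploiter nothing.

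Add a first step with simultaneous choices. The victim either enters this game or stops with reward $1/2$. The exploiter chooses Safe, which pays it $0$, or Risk, which pays it $1$ if the victim stops and $-1$ otherwise.

If $w<1/2$, every secure victim stops. Then $p_e=1$, and an $\epsilon$-optimal policy chooses Risk with probability at least $1-\epsilon$.

If $w\ge1/2$, entering and then following $\pi^\circ$ has slack zero everywhere. Then $p_e=0$, and an $\epsilon$-optimal policy chooses Risk with probability at most $\epsilon$.

Both statements hold for either tolerance profile. For $\epsilon<1/2$, the exploiter's first action distribution thus decides whether $w\ge1/2$. ∎
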